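# THE PRICE OF PRECOMPUTATION IN EX-POST MAX-MIN FAIR REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent collects $K$ types of rewards along one trajectory of length $T$, and wants the smallest of the $K$ totals to be large. This ex-post max-min objective is known to reduce to scalar reinforcement learning, provided that a scalar optimization oracle can be called during the run. We ask what is lost when the oracle can only be called beforehand, so that the agent must switch among $L$ stored policies. We show that precomputation multiplies the oracle's error by $1+K/\log L$. If the two-sided error over $t$ steps is $D/t^\beta$, the best worst-case regret is of order

$$\left[\left(1+\frac{K}{\log L}\right)D\left(\frac{\log K}{T}\right)^{\beta}\right]^{1/(1+2\beta)}.$$

Our upper and lower bounds match up to absolute constants when $K$ is large, $L\ge K^2$, and this quantity lies in $[K^{-1/5},1/2]$. We also give a black-box construction that uses a single rehearsal and a lookup by coordinatewise comparison. For any small fixed target regret, it attains the optimal exponential order of the library size.

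## 1 INTRODUCTION

The paper *Reinforcement Learning with Ex-Post Max-Min Fairness* (Anonymous), which we call the source, maximizes the expected minimum of $K$ time-average rewards. Its algorithm, Online-ReOpt, repeatedly reweights the reward types and asks an oracle for a policy suited to the current weights. The regret depends on $K$ only through $\sqrt{\log K}$.

An oracle call may involve training a neural network, so the source also proposes Offline-ReOpt. This variant stores a library of oracle policies and retrieves the one whose weights are nearest to the current weights. The library is built from random weights or from rehearsals of the online algorithm. No guarantee is proved for it. The evident one requires a $\delta$-net of the weight simplex, hence $(1/\delta)^{\Theta(K)}$ policies for regret $\delta$.

How many stored policies does it take to replace the oracle? For a small fixed target regret, we show that the answer is $\exp(\Theta(\chi))$, up to a factor $O(\log K)$, where

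$$\chi=DK\left(\frac{\log K}{T}\right)^\beta .$$

This holds at all horizons long enough for the target to be attainable online, up to constants.

For example, take $D=\beta=1$. At horizon $T\approx\sqrt K$, the regret of Online-ReOpt tends to zero as $K$ grows. Yet every offline algorithm with small regret needs $\exp(\Omega(\sqrt K\log K))$ policies, even if it knows the instance. At horizon $T\approx K\log K$, a library of $O(\log K)$ policies is enough.

## 2 RELATED WORKS

The source is the closest work. Cheung (2019) studies ex-post concave objectives with online re-optimization. Zahavy et al. (2021) reduce ex-ante objectives to a scalar oracle, and Mutti et al. (2022) examine the gap between the two kinds of objectives. Siddique et al. (2026) steer a base policy toward fairness with a critic trained offline. We know of no earlier trade-off between ex-post regret and the number of stored oracle policies.

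Coverage sets and approximate Pareto sets (Roijers et al., 2013; Papadimitriou & Yannakakis, 2000) attach one value vector to each policy. When such vectors are reproducible, $O(\delta^{-2}\log K)$ policies contain a $\delta$-optimal mixture (Freund & Schapire, 1999), and this count is tight (Klein & Young, 2015). Our difficulty is that a scalar guarantee does not make a policy's reward *vector* reproducible. Related trade-offs between dimension and accuracy occur in polytope approximation (Barvinok, 2014) and approximately convex optimization (Belloni et al., 2015).

Several of our tools are borrowed. Running an online learner in batches is standard (Arora et al., 2012). Our sampling density is an asymmetric version of the $K$-norm mechanism of Hardt & Talwar (2010), and our use of it is inspired by random illumination of convex bodies (Schramm, 1988). The rehearsal construction combines exponential perturbations (Kalai & Vempala, 2005) with rejection sampling from a list drawn in advance (Harsha et al., 2010). Laskey et al. (2017) inject noise into demonstrations for a related purpose. Lemma 5 is a variant of the Klein–Young bound, proved with the block argument of Montgomery-Smith (1990).

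## 3 MODEL

**Set up.** An instance is a finite Markov decision process with initial state $s_1$. Each action produces a random next state and a random reward in $[-1,1]^K$, where $K\ge3$. Logarithms are natural, $\|\cdot\|$ is the $\ell_1$ norm, and $\Delta$ is the probability simplex in $\mathbb R^K$. Vector inequalities are coordinatewise.

**Objective.** Let $\bar V^\pi_{1:t}$ be the average reward vector over $t$ steps of a policy $\pi$, which may depend on the history. The agent maximizes $\mathbb E[\min_k\bar V_{1:T,k}]$.

### 3.1 REGRET

Call a distribution on state-action pairs *balanced* if the flow into each state equals the flow out of it. Let $P\subseteq[-1,1]^K$ be the polytope of mean rewards of balanced distributions. Using the source's fluid benchmark, define

$$\mathrm{opt}=\max_{u\in P}\min_k u_k,\qquad \mathrm{Reg}(T)=\mathrm{opt}-\mathbb E\big[\min_k\bar V_{1:T,k}\big],\qquad f(x)=\max_{u\in P}x^\top u.$$

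The function $f$ is convex, positively homogeneous and 1-Lipschitz. It satisfies

$$f(x)\ge \mathrm{opt}\cdot\|x\|\qquad\text{for all }x\ge0.\tag{1}$$

An *oracle* is a measurable map $\Lambda$ from $\Delta$ to stationary policies. For nonzero $x\ge0$, we write $\Lambda(x)=\Lambda(x/\|x\|)$.

**Assumption 1.** *There are $D\ge1$ and $\beta\in(0,1]$ such that, for every $\vartheta\in\Delta$, every starting state and every $t\ge1$,*

$$\mathbb E\big[\vartheta^\top\bar V^{\Lambda(\vartheta)}_{1:t}\big]\ge f(\vartheta)-D/t^\beta,\tag{2}$$

$$\mathbb E\big[\vartheta^\top\bar V^{\pi}_{1:t}\big]\le f(\vartheta)+D/t^\beta\quad\text{for every policy }\pi.\tag{3}$$

Condition (2) is the source's assumption. Condition (3) says that the fluid value cannot be beaten by much. In a communicating process, telescoping the average-reward Bellman equation gives both conditions for its greedy policies, with $\beta=1$ and $D$ of the order of the diameter (Jaksch et al., 2010). Section 5 shows that (3) cannot be dropped.

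An **$L$-offline algorithm**, for $L\ge2$, chooses a set $\Omega\subset\Delta$ of at most $L$ weights before the run. The choice may be random, and may depend on the instance, the oracle and $T$. At each step of the run, the algorithm selects some $\vartheta\in\Omega$ and takes the action prescribed by $\Lambda(\vartheta)$. The selection may depend on the entire history. Both versions of Offline-ReOpt are of this form.

### 3.2 COMPARISON BETWEEN ONLINE AND OFFLINE ACCESS

The following informal example explains the ratio $K/\log L$. Suppose that a cost must be paid in one of two ways. Either every type loses $\epsilon$, or a total of order $\epsilon K$ is charged to some members of a set $H$ of $d$ types. The set $H$ is random and is revealed only during the run.

A scalar oracle charges the members of $H$ whenever enough of them have low weight. An online agent can prevent this by moving its weight onto $H$. An offline agent has already fixed its weight vectors, and each of them gives low weight to half of all types. Once $d$ is a large multiple of $\log L$, all stored policies are likely to charge $H$. Its members then lose about $\epsilon K/\log L$ on average.

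## 4 OFFLINE ALGORITHMS FOR MAX-MIN FAIRNESS

Both of our algorithms use the following fixed-horizon version of the source's episodic scheme. They differ in the selection rule.

**Algorithm 1** Episodic reweighting

1. Input a real number $\ell\in[1,T]$ and a selection rule.
2. Split the horizon into $M=\lfloor T/\ell\rfloor$ episodes whose lengths $\ell_1,\dots,\ell_M$ differ by at most one. Set $\eta=\sqrt{\log K/(\ell T)}$.
3. For $m=1,\dots,M$:
   - Define $\vartheta_m\in\Delta$ by $\vartheta_{m,k}\propto\exp(-\eta\sum_{j<m}W_{j,k})$.
   - Select a policy using $\vartheta_m$, run it for $\ell_m$ steps, and record its total reward vector $W_m$.

Every episode length lies in $[\ell/2,3\ell]$. The errors in (2) and (3) over an episode are therefore at most

$$\epsilon=2D/\ell^\beta.\tag{4}$$

**Selection by covering.** Fix $\delta\in(0,1]$. We say that $x\ge0$ *covers* $\vartheta\in\Delta$ if there is $h>0$ with $x-h\vartheta\ge0$ and

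$$f(x)-f(x-h\vartheta)\ge h(\mathrm{opt}-2\delta)+2\epsilon\|x\|.\tag{5}$$

We will see that $\Lambda(x)$ then earns at least $\mathrm{opt}-2\delta$ in direction $\vartheta$. This can happen even when $x/\|x\|$ is far from $\vartheta$, which is why no net is needed.

Let $\mu$ be the distribution on $\mathbb R_+^K$ with density proportional to $e^{-G(x)}$, where

$$G(x)=f(x)-(\mathrm{opt}-\delta)\|x\|\ \ge\ \delta\|x\|.\tag{6}$$

Before the run, draw a separate batch of $n$ independent points from $\mu$ for each episode, and store their oracle policies. In episode $m$, use the first point of batch $m$ that covers $\vartheta_m$. If there is none, use the first point of the batch.

### 4.1 THEORETICAL GUARANTEES

Define

$$\alpha=1+\frac K{\log L},\qquad r=\left[\alpha D\left(\frac{\log K}{T}\right)^\beta\right]^{1/(1+2\beta)}.$$

**Theorem 1.** *Suppose that Assumption 1 holds and $L\ge(\log K)^2r^{-6}$. Then there is an $L$-offline algorithm with $\mathrm{Reg}(T)\le101\,r$.*

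**Theorem 2.** *There are absolute constants $c,K_0>0$ with the following property. Let $K\ge K_0$, $L\ge2$, $D\ge1$, $\beta\in(0,1]$ and $T\ge4\log K$, and suppose that $r\ge K^{-1/5}$. Then there are an instance and an oracle satisfying Assumption 1 on which every $L$-offline algorithm has*

$$\mathrm{Reg}(T)\ge c\min\{r,1\}.$$

The theorems are proved in Appendices B and D. Their hypotheses all hold when $K$ is large, $L\ge K^2$ and $K^{-1/5}\le r\le1/2$. In that range the minimax regret is $\Theta(r)$. For $\beta=1$ and $\log L\le K$, it is

$$\Theta\left(\left(\frac{DK\log K}{T\log L}\right)^{1/3}\right).$$

For comparison, calling $\Lambda(\vartheta_m)$ online in Algorithm 1 gives regret $O(r)$ with $\alpha$ replaced by 1, by Lemma 1 below. Precomputation thus has the effect of replacing $D$ by $\alpha D$. A library of polynomial size pays a factor of order $K/\log K$ in $D$. Reducing this factor to a constant takes exponentially many policies.

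Theorem 2 does not depend on a badly behaved oracle. Call an oracle *undominated* if it never picks an action when another action has the same transition law and a strictly larger mean scalar reward. Every oracle that is greedy for a Bellman optimality equation is undominated. On our instance, the lower bound holds for every undominated oracle.

### 4.2 A VARIANT BUILT FROM ONE REHEARSAL

Theorem 1 limits the number of stored policies, but its sampling and selection rules use the function $f$. The next algorithm needs only the oracle, the parameters $T,D,\beta$, and one trial run. A *jitter* is a vector of $K$ independent exponential random variables with mean 1.

**Algorithm 2** Jittered imitation with dominance lookup

1. Input $\delta\in(0,1]$. Set $\ell=\delta^2T/\log K$, take $\epsilon$ from (4), and set
$$R=K/\delta,\qquad h=1+\epsilon K/\delta^2,\qquad n=\lceil e^h/\delta\rceil.$$
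2. **Rehearsal.** Run Algorithm 1 once, denoting its weights by $\hat\vartheta_j$. In episode $j$, use $\Lambda(R\hat\vartheta_j+w_j)$, where $w_j$ is a fresh jitter.
3. **Library.** Independently for each $m\le M$, draw an index $J_m$ with $\Pr(J_m=j)=\ell_j/T$ and independent jitters $w_{m,1},\dots,w_{m,n}$. Store the policies $\pi_{m,i}=\Lambda(R\hat\vartheta_{J_m}+w_{m,i})$.
4. **Deployment.** Run Algorithm 1 afresh. In episode $m$, use $\pi_{m,i}$ for the first $i$ with $w_{m,i}\ge h\vartheta_m$. If there is none, use $\pi_{m,1}$.

**Theorem 3.** *Suppose that Assumption 1 holds and $\epsilon\le\delta$, that is, $2D(\log K/T)^\beta\le\delta^{1+2\beta}$. Then the deployment in Algorithm 2 has $\mathrm{Reg}(T)\le25\delta$, and its library has size*

$$L\le\frac{6\log K}{\delta^3}\exp\left(\frac{2\chi}{\delta^{2+2\beta}}\right),\qquad\text{where }\chi=DK\left(\frac{\log K}T\right)^\beta.$$

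*The algorithm makes at most $2L$ oracle calls, all before deployment.*

The proof is in Appendix C. To compare with Theorem 2, let $K\ge K_0$, $T\ge4\log K$ and $cK^{-1/5}\le\delta<c$. A worst-case regret of at most $\delta$ forces $r\le\delta/c$, and hence

$$\log L\ge(c/\delta)^{1+2\beta}\chi.$$

The exponent in Theorem 3 is therefore optimal up to a factor $O(1/\delta)$, uniformly in $K$, $T$ and $D$.

## 5 NECESSITY OF THE INGREDIENTS

Our constructions adapt the library to the instance, and they use condition (3). Without either ingredient, exponentially many policies are needed however long the horizon is.

**Proposition 1.** *Let $T\ge2$ and $2\le L\le e^{K/352}$.*

*(a) If an $L$-offline algorithm draws $\Omega$ independently of the instance, then it has regret at least $1/32$ on some one-state instance with an exact oracle.*

*(b) There are an instance and an oracle satisfying (2) with zero error on which every $L$-offline algorithm has regret at least $1/32$.*

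The proof is in Appendix D.3. Part (a) applies to the source's random point family, under any lookup rule.

We have not determined the minimax regret when $r<K^{-1/5}$. We also leave open whether a rule as simple as Algorithm 2 can remove the extra factor $1/\delta$ from its exponent.

## REFERENCES

Anonymous. Reinforcement learning with ex-post max-min fairness. Manuscript under double-blind review.

R. Arora, O. Dekel, and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. *ICML*, 2012.

A. Barvinok. Thrifty approximations of convex bodies by polytopes. *IMRN*, 2014.

A. Belloni, T. Liang, H. Narayanan, and A. Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. *COLT*, 2015.

W. C. Cheung. Regret minimization for reinforcement learning with vectorial feedback and complex objectives. *NeurIPS*, 2019.

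Y. Freund and R. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 1999.

M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inf. Theory*, 2010.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.

P. Klein and N. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput.*, 2015.

M. Laskey, J. Lee, R. Fox, A. Dragan, and K. Goldberg. DART: noise injection for robust imitation learning. *CoRL*, 2017.

S. Montgomery-Smith. The distribution of Rademacher sums. *Proc. AMS*, 1990.

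M. Mutti, R. De Santi, P. De Bartolomeis, and M. Restelli. Challenging common assumptions in convex reinforcement learning. *NeurIPS*, 2022.

C. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. *FOCS*, 2000.

D. Roijers, P. Vamplew, S. Whiteson, and R. Dazeley. A survey of multi-objective sequential decision-making. *JAIR*, 2013.

O. Schramm. Illuminating sets of constant width. *Mathematika*, 1988.

U. Siddique, P. Li, C. Wallace, and Y. Cao. Inference-time policy alignment for fair reinforcement learning. arXiv:2608.00175, 2026.

T. Zahavy, B. O'Donoghue, G. Desjardins, and S. Singh. Reward is enough for convex MDPs. *NeurIPS*, 2021.

## A TWO PRELIMINARY LEMMAS

The first lemma is the standard multiplicative weights bound.

**Lemma 1.** *Under any selection rule, every trajectory of Algorithm 1 satisfies*

$$\min_k\bar V_{1:T,k}\ge\frac1T\sum_{m=1}^M\vartheta_m^\top W_m-\frac52\sqrt{\frac{\ell\log K}T}.$$

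*Proof.* Let $\Phi_m=\sum_k\exp(-\eta\sum_{j\le m}W_{j,k})$. Hoeffding's lemma gives

$$\log(\Phi_m/\Phi_{m-1})\le-\eta\vartheta_m^\top W_m+\eta^2\ell_m^2/2.$$

Sum over $m$, and use $\Phi_0=K$, $\log\Phi_M\ge-\eta T\min_k\bar V_{1:T,k}$ and $\sum_m\ell_m^2\le3\ell T$. ∎

An *episode mean* of a policy is its expected average reward vector over one episode, from some starting state. The next lemma compares two episode means. Their starting states and episode lengths may differ.

**Lemma 2.** *Let $x=y+h\vartheta$, with $y\ge0$, $h>0$ and $\vartheta\in\Delta$. Every episode mean $u$ of $\Lambda(x)$ satisfies*

$$h\vartheta^\top u\ge f(x)-f(y)-2\epsilon\|x\|.\tag{7}$$

*If $y\neq0$, every episode mean $u'$ of $\Lambda(y)$ satisfies*

$$h\vartheta^\top u'\le f(x)-f(y)+2\epsilon\|x\|.\tag{8}$$

*Proof.* By (2), $x^\top u\ge f(x)-\epsilon\|x\|$. By (3), $y^\top u\le f(y)+\epsilon\|y\|$. Subtracting, and using $\|y\|\le\|x\|$, gives (7). For (8), subtract $y^\top u'\ge f(y)-\epsilon\|y\|$ from $x^\top u'\le f(x)+\epsilon\|x\|$. ∎

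## B PROOF OF THEOREM 1

### B.1 THE PROBABILITY OF COVERING

**Lemma 3.** *Let $\delta\in(0,1]$ and $b>0$ satisfy $e^b\ge8/\delta$ and $\delta\ge4\epsilon(2+K/b)$. For each $\vartheta\in\Delta$, a point drawn from $\mu$ covers $\vartheta$ with probability at least $e^{-2b}$.*

*Proof.* On the orthant, $G$ is convex, positively homogeneous and 3-Lipschitz. Let $E$ be the set of $x\ge0$ for which some $h>0$ satisfies $x-h\vartheta\ge0$ and

$$G(x)-G(x-h\vartheta)+\delta h\ge b.\tag{9}$$

We first bound $\mu(E)$, one line at a time. A line parallel to $\vartheta$ that meets the orthant does so in a half-line $\{x_0+t\vartheta:t\ge0\}$. Put

$$\phi(t)=G(x_0+t\vartheta),\qquad\psi(t)=\phi(t)+\delta t.$$

The function $\psi$ is convex and tends to infinity. Let $t_0$ minimize it on $[0,\infty)$, and choose $t_1>t_0$ with $\psi(t_1)=\psi(t_0)+b$. Every point with $t\ge t_1$ belongs to $E$, by taking $h=t-t_0$.

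For $t\le t_1$, the inequality $\psi(t)\ge\psi(t_1)-b$ reads $\phi(t)\ge\phi(t_1)-b+\delta(t_1-t)$. For $t\ge t_1$, the Lipschitz bound gives $\phi(t)\le\phi(t_1)+3(t-t_1)$. Consequently,

$$\int_0^{t_1}e^{-\phi(t)}dt\le\frac{e^b}\delta e^{-\phi(t_1)},\qquad\int_{t_1}^\infty e^{-\phi(t)}dt\ge\frac13e^{-\phi(t_1)}.$$

Thus $E$ carries at least a fraction $\delta/(\delta+3e^b)$ of the mass of every such half-line. By Fubini's theorem,

$$\mu(E)\ge\delta e^{-b}/4\ge2e^{-2b}.$$

Next we control $\|x\|$. Homogeneity gives $\int e^{-G/2}=2^K\int e^{-G}$, so $\mathbb E_\mu[e^{G/2}]=2^K$. By Markov's inequality,

$$\mu(G>2K+4b)\le2^Ke^{-K-2b}\le e^{-2b}.$$

With probability at least $e^{-2b}$, therefore, both $x\in E$ and $G(x)\le2K+4b$. In that case (6) yields

$$2\epsilon\|x\|\le2\epsilon(2K+4b)/\delta\le b.$$

Inequality (9) is the same as $f(x)-f(x-h\vartheta)\ge h(\mathrm{opt}-2\delta)+b$. Hence (5) holds. ∎

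### B.2 THE REGRET BOUND

Regret never exceeds 2, so we may assume that $r\le1/48$. Run Algorithm 1 with selection by covering and

$$\ell=\frac{r^2T}{\log K}=\left(\frac{\alpha D}r\right)^{1/\beta},\qquad\delta=48r,\qquad n=\lceil\sqrt L\rceil.$$

The two expressions for $\ell$ show that $1\le\ell\le T$ and $\epsilon=2r/\alpha$. The hypothesis on $L$ gives $M\le r^{-2}\log K\le r\sqrt L$. The library therefore has $Mn\le2rL\le L$ members.

Set $b=(\log L)/6$. Lemma 3 applies, because

$$e^b\ge1/r\ge8/\delta,\qquad4\epsilon(2+K/b)\le24\epsilon\alpha=\delta.$$

Batch $m$ is not used before episode $m$. It is therefore independent of $\vartheta_m$ and of the state in which that episode starts. Given these, the probability that no point of the batch covers $\vartheta_m$ is at most

$$\exp(-ne^{-2b})\le\exp(-e^b)\le e^{-1/r}\le r.$$

If the selected point covers $\vartheta_m$, then (5) and (7) show that its episode mean satisfies $\vartheta_m^\top u\ge\mathrm{opt}-2\delta$. Otherwise we still have $\vartheta_m^\top u\ge\mathrm{opt}-2$. Hence

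$$\mathbb E[\vartheta_m^\top W_m]\ge\ell_m(\mathrm{opt}-98r).$$

Lemma 1 gives $\mathrm{Reg}(T)\le98r+\frac52r\le101r$. ∎

## C PROOF OF THEOREM 3

We have $\ell\le T$ by definition, and $\ell\ge1$ because $\epsilon\le1\le D$. Also, $M\le\delta^{-2}\log K$ and $n\le2e^h/\delta$. These give the stated bound on $L=Mn$, since $\epsilon K/\delta^2=2\chi/\delta^{2+2\beta}$. There are $M+L\le2L$ oracle calls.

We show that the rehearsal is fair, and then that deployment nearly matches it in every direction.

### C.1 THE REHEARSAL IS FAIR

Let $u$ be an episode mean of $\Lambda(x)$, where $x=R\hat\vartheta_j+w_j$. By (1) and (2),

$$x^\top\big(u-(\mathrm{opt}-\epsilon)\mathbf 1\big)\ge0.$$

Each coordinate of the vector in parentheses is at most 3. Therefore $\hat\vartheta_j^\top u\ge\mathrm{opt}-\epsilon-3\|w_j\|/R$.

Let $\hat W_j$ be the total reward in rehearsal episode $j$. Let $u_j$ be the conditional mean of $\hat W_j/\ell_j$ given the history before $w_j$ is drawn. Since $\mathbb E\|w_j\|=K$, we have $\hat\vartheta_j^\top u_j\ge\mathrm{opt}-4\delta$. By Lemma 1,

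$$\mathbb E\Big[\min_k\frac1T\sum_j\hat W_{j,k}\Big]\ge\mathrm{opt}-\frac{13}2\delta.$$

For each $k$, Hoeffding's lemma shows that the martingale sum $\sum_j(\hat W_{j,k}-\ell_ju_{j,k})$ is sub-Gaussian with variance proxy $\sum_j\ell_j^2\le3\ell T$. The expected maximum of these $K$ sums is at most $\sqrt{6\ell T\log K}\le\frac52\delta T$. Writing $\bar u=\sum_j(\ell_j/T)u_j$, we conclude that

$$\mathbb E\big[\min_k\bar u_k\big]\ge\mathrm{opt}-9\delta.\tag{10}$$

### C.2 DEPLOYMENT MATCHES THE REHEARSAL

Condition on the rehearsal. With $w$ a fresh jitter, define

$$\Psi(\vartheta)=\sum_j\frac{\ell_j}{T}\cdot\frac{\mathbb E_w\big[f(R\hat\vartheta_j+w+h\vartheta)-f(R\hat\vartheta_j+w)\big]}h.$$

We apply Lemma 2 with $y=R\hat\vartheta_j+w$. After averaging over $w$ and dividing by $h$, its error term is

$$\frac{2\epsilon(R+K+h)}h\le2\epsilon+\frac{4\epsilon K}{\delta h}\le6\delta.$$

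The vector $u_j$ is an average over $w$ of episode means of $\Lambda(R\hat\vartheta_j+w)$. Hence (8) gives

$$\Psi(\vartheta)\ge\vartheta^\top\bar u-6\delta\ge\min_k\bar u_k-6\delta\qquad\text{for all }\vartheta\in\Delta.\tag{11}$$

Now condition also on the deployment before episode $m$. This fixes $\vartheta_m$ and the current state, and leaves the law of $J_m,w_{m,1},\dots,w_{m,n}$ unchanged. Each jitter dominates $h\vartheta_m$ with probability $\prod_ke^{-h\vartheta_{m,k}}=e^{-h}$. The lookup thus fails with probability at most $e^{-1/\delta}\le\delta/2$.

Suppose that it succeeds. By memorylessness, the selected jitter equals $h\vartheta_m+w$, where $w$ is again a jitter and is independent of $J_m$. Averaging (7) over $w$ and $J_m$ shows that the conditional mean of $\vartheta_m^\top W_m/\ell_m$ is at least $\Psi(\vartheta_m)-6\delta$. By (11), this is at least $\min_k\bar u_k-12\delta$.

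On failure, that conditional mean is at least $\min_k\bar u_k-2$. Combining the two cases and using (10),

$$\mathbb E[\vartheta_m^\top W_m]/\ell_m\ge\mathbb E\big[\min_k\bar u_k\big]-13\delta\ge\mathrm{opt}-22\delta.$$

Lemma 1 gives $\mathrm{Reg}(T)\le22\delta+\frac52\delta\le25\delta$. ∎

## D PROOFS OF THE LOWER BOUNDS

### D.1 TWO RANDOM CONSTRUCTIONS

Put $d=4\lceil2\log(2L)\rceil$, so that $8\log L\le d\le22\log L$. For a set $B$ of types, write $\vartheta(B)=\sum_{k\in B}\vartheta_k$.

**Lemma 4.** *Let $U$ be a set of at least $d$ types, and let $\Omega\subset\Delta$ have at most $L$ members. Draw a uniform $d$-element subset $H$ of $U$. With probability at least $1/2$, every $\vartheta\in\Omega$ admits a set $B\subset H$ with*

$$|B|=d/4,\qquad\vartheta(B)\le\frac d{2|U|}.$$

*Proof.* For a fixed $\vartheta$, at least half of the types in $U$ have weight at most $2/|U|$. Hoeffding's inequality also holds for sampling without replacement (Hoeffding, 1963). It shows that $H$ contains fewer than $d/4$ of these types with probability at most $e^{-d/8}\le1/(2L)$. Take a union bound over $\Omega$. ∎

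**Lemma 5.** *Let $K$ exceed a sufficiently large absolute constant. Let $N=\lceil\sqrt K\rceil$ and $K^{-1/5}\le\rho\le1/2$. There are vectors $\xi_1,\dots,\xi_N\in\{-\frac12,\frac12\}^{\lceil K/2\rceil}$ with the following properties.*

*(a) Every coordinate of $\frac1N\sum_j\xi_j$ is at least $-\sqrt{(\log K)/N}$.*

*(b) If a probability vector $\lambda\in\mathbb R^N$ has mass at least $1/2$ on some set of at most $2\rho^{-2}\log K$ indices, then some coordinate of $\sum_j\lambda_j\xi_j$ is at most $-\rho/60$.*

*Proof.* Choose all signs independently and uniformly. By Hoeffding's inequality and a union bound, (a) fails with probability at most $1/K$.

Fix $\lambda$ as in (b), and fix a coordinate $k$. Divide the indicated index set into $q=\lfloor(\log K)/10\rfloor\ge(\log K)/20$ blocks, possibly empty, each of size at most $49/\rho^2$. For a block $I$, put $Y_I=\sum_{j\in I}\lambda_j\xi_{j,k}$. This variable is symmetric, with $\mathbb EY_I^2=\|\lambda_I\|_2^2/4$ and $\mathbb EY_I^4\le3(\mathbb EY_I^2)^2$. The Paley–Zygmund inequality gives

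$$\Pr\big(Y_I\le-\|\lambda_I\|_2/4\big)\ge3/32.$$

The sum over the indices outside the blocks is nonpositive with probability at least $1/2$. These $q+1$ events are independent, so they all occur with probability at least $\frac12(3/32)^q\ge\frac12K^{-1/4}$. When they do, Cauchy–Schwarz gives

$$\sum_j\lambda_j\xi_{j,k}\le-\frac14\sum_I\|\lambda_I\|_2\le-\frac\rho{28}\sum_I\sum_{j\in I}\lambda_j\le-\frac\rho{56}.$$

The coordinates are independent. Hence the probability that none of them satisfies this bound is at most $\exp(-K^{3/4}/4)$.

Divide $[0,1]^N$ into $N^{2N}$ cubes of side $N^{-2}$. From each cube that contains a vector as in (b), choose one such vector. Since $N^{2N}=\exp(O(\sqrt K\log K))$, the bound holds for all chosen vectors with probability tending to 1, uniformly in $\rho$. Moving within a cube changes each coordinate of $\sum_j\lambda_j\xi_j$ by at most $1/(2N)$. For large $K$, this is less than $\rho/56-\rho/60$. Thus (a) and (b) hold together with positive probability. ∎

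### D.2 PROOF OF THEOREM 2

**Parameters.** In this proof, set

$$\rho=\min\{r,1/2\},\qquad\epsilon=\rho/\alpha,\qquad\ell=\lfloor\rho^2T/\log K\rfloor.$$

We have $\ell\ge1$. If $\rho=1/2$, this follows from $T\ge4\log K$. Otherwise it follows from $r^2T/\log K=(\alpha D/r)^{1/\beta}$. Moreover,

$$\epsilon\ell^\beta\le D,\qquad T/\ell\le2\rho^{-2}\log K.\tag{12}$$

Let $U$ consist of the last $\lfloor K/2\rfloor$ types. Extend the vectors of Lemma 5 by zeros on $U$. Call the library *small* if $d\le|U|/4$.

**The instance.** There are $N$ rooms. Besides $s_1$, the states are triples $(H,j,i)$. Here $H\subseteq U$, $j$ is the room used last, and $i\in\{1,\dots,\ell\}$ counts the consecutive steps spent there, capped at $\ell$. The set $H$ is drawn on leaving $s_1$ and never changes. It is a uniform $d$-element subset of $U$ if the library is small, and equals $U$ otherwise.

At each step the agent chooses a room $j$ and receives $\xi_j$. The step is *warm* if the current state is $(H,j,\ell)$, and *cold* otherwise. On a cold step, the action also specifies a payment, which does not affect the transition:

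- **Share.** Every type loses $\epsilon$.
- **Charge.** The agent chooses $B\subset H$ with $|B|=d/4$, and each type in $B$ loses $\epsilon|U|/d$. This option exists only when the library is small and the state is not $s_1$.

Both losses are at most $\epsilon\alpha\le1/2$, so all rewards lie in $[-1,1]^K$.

**Verification of Assumption 1.** Every reward vector is at most some $\xi_j$, and each room has a warm self-loop. Hence $f(\vartheta)=\max_j\vartheta^\top\xi_j$, and (3) holds with zero error. The uniform mixture of one warm loop per room is balanced, so Lemma 5(a) gives

$$\mathrm{opt}\ge-\sqrt{(\log K)/N}.\tag{13}$$

Let $\Lambda(\vartheta)$ always choose the first room that maximizes $\vartheta^\top\xi_j$, together with a payment of least scalar cost. This oracle is undominated. From any state it takes at most $\ell$ cold steps, each of scalar cost at most $\epsilon$. By (12), its average error over $t$ steps is at most

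$$\epsilon\min\{1,\ell/t\}\le\epsilon(\ell/t)^\beta\le D/t^\beta.$$

This proves (2). The rest of the argument uses only that the oracle is undominated.

**The cost of a cold step.** The library $\Omega$ is chosen before the run, so it is independent of $H$. If the library is small, let $\mathcal E$ be the event in Lemma 4. On $\mathcal E$, every $\vartheta\in\Omega$ has a charge of scalar cost at most $\epsilon/2$, whereas sharing costs $\epsilon$. Every stored policy therefore charges on each cold step after the first step. Each charge lowers the mean reward of the types in $H$ by $\epsilon|U|/(4d)$.

If the library is not small, let $\mathcal E$ be the sure event. Each cold step then lowers that mean by $\epsilon$.

In both cases $\Pr(\mathcal E)\ge1/2$. On $\mathcal E$, each cold step after the first step lowers the mean reward of $H$ by

$$\epsilon\max\left\{1,\frac{|U|}{4d}\right\}\ge\epsilon\max\left\{1,\frac K{264\log L}\right\}\ge\frac{\epsilon\alpha}{265}=\frac\rho{265}.$$

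**Conclusion.** Consider any trajectory in $\mathcal E$.

Suppose first that at least half of its steps are cold. At least $T/2-1\ge T/4$ steps then incur the loss above. The types in $H$ never receive a positive reward, so one of them has time-average reward at most $-\rho/1060$.

Suppose instead that more than half of the steps are warm. A room with a warm step has been used more than $\ell$ times. By (12), there are at most $2\rho^{-2}\log K$ such rooms, and they account for more than half of the horizon. Apply Lemma 5(b) to the empirical distribution of rooms. Payments only lower rewards, so some type has time-average reward at most $-\rho/60$.

Thus $\min_k\bar V_{1:T,k}\le-\rho/1060$ on $\mathcal E$. Outside $\mathcal E$ the minimum is at most zero, because of the types in $U$. By (13),

$$\mathrm{Reg}(T)\ge\frac\rho{2120}-\frac{\sqrt{\log K}}{K^{1/4}}\ge\frac\rho{2500}$$

for large $K$, since $\rho\ge K^{-1/5}$. The theorem follows with $c=1/5000$. ∎

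### D.3 PROOF OF PROPOSITION 1

The bound on $L$ gives $d\le K/16$. Let $H$ be a uniform $d$-element subset of all $K$ types. Consider a menu of actions with rewards

$$\mathbf 0\qquad\text{and}\qquad\frac dK\mathbf 1-\mathbf 1_B\quad\text{for }B\subset H,\ |B|=d/4,$$

where $\mathbf 1_B$ is the indicator vector of $B$. The oracle chooses an action of largest scalar reward. Suppose that $\Omega$ is independent of $H$. By Lemma 4, with probability at least $1/2$, every stored policy chooses an action of the second kind. Call this event $\mathcal E$. Every action of the second kind gives the types in $H$ a mean reward of $d/K-1/4\le-3/16$.

(a) Make $H$ part of the instance, and offer the menu at a single state. The zero action shows that $\mathrm{opt}\ge0$. Conditional on $H$ and $\Omega$, the regret is at least $3/16$ on $\mathcal E$. It is nonnegative otherwise, by Jensen's inequality, because expected average rewards in a one-state instance belong to $P$. Averaging over $H$ shows that some instance has regret at least $3/32$.

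(b) Let the first step give reward zero and draw $H$. Offer the menu for the next $T-1$ steps, and then enter an absorbing state with reward zero. Here $P=\{\mathbf 0\}$, so $f\equiv0$ and $\mathrm{opt}=0$. The oracle's scalar reward is never negative, so (2) holds with zero error. No reward coordinate exceeds $1/16$. Therefore

$$\mathbb E\big[\min_k\bar V_{1:T,k}\big]\le\frac{T-1}T\left(-\frac12\cdot\frac3{16}+\frac12\cdot\frac1{16}\right)\le-\frac1{32}.\qquad∎$$
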